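# Optimal Stability Bounds for Spectral Graph Filters with Few Protected Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral graph filters are routinely applied to networks whose edges cannot all be trusted. Kenlay, Thanou and Dong bounded the resulting change in output by a structural term times a constant, which grows without limit as the filter becomes sharper. In this paper we determine how far that constant can be lowered when an $\varepsilon$ fraction of the edges is protected from deletion. For graphs with at most $n$ nodes and minimum degree at least $d$, let $T=\varepsilon^{-1}\log(en/d)$, and let each node lose at most a small multiple of $d/T$ edges. For the low-pass filter $(1+\alpha\lambda)^{-1}$ with $1\le\alpha\le(n/d)^2/\varepsilon$, the optimal constant has order $\min\{\alpha,\,T/\log(2+\alpha/T)\}$. It therefore peaks at a logarithmic value and then decreases as the filter is sharpened further. We also find the optimal orders for monomial and bounded polynomial filters. One protected set, defined by an interpretable random walk score, attains all the upper bounds. Explicit regular graphs show that no other choice does better by more than an absolute factor.

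## I. Introduction

Signals on social, biological and sensor networks are commonly processed by applying a function of the graph Laplacian. Such spectral graph filters smooth and denoise data, and they supply the convolutions of many graph neural networks [1], [2]. Since the graph may be mismeasured or attacked, one needs to know how far the output can move when edges change.

Kenlay, Thanou and Dong [3] answered this question in structural terms: a filter is stable if the edited edges have endpoints of high degree and do not accumulate at any node. On a regular graph in which each node has a small fraction $\rho$ of its edges edited, their bound has order $C\rho$. The stability constant $C$ is $\alpha$ for the low-pass filter $(1+\alpha\lambda)^{-1}$ and $K$ for a monomial of order $K$. The guarantee is lost once $C$ reaches $1/\rho$, which excludes filters that aggregate over long distances.

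The factor $C$ is needed in general, as two cliques joined by a matching show. That example, however, rests on a very small set of edges. It leaves open whether a large constant describes typical edges or only a few exceptional ones that a defender could verify in advance.

In this work we settle that question up to absolute factors. After an $\varepsilon$ fraction of the edges is protected, the optimal replacement for $\alpha$ is

$$
\Psi_T(\alpha)=\min\Big\{\alpha,\ \frac{T}{\log(2+\alpha/T)}\Big\},\qquad\text{with } T=\frac{\log(en/d)}{\varepsilon}, \tag{1}
$$

in the parameter range of Theorem 2. Thus the constant of [3] cannot be improved for $\alpha\le T$, even by a defender who knows the filter and the attack budget. Beyond that point it can be improved on every graph, and the worst case eventually becomes milder as $\alpha$ grows.

There are two main contributions. First, we attach a *merging time* to each pair of nodes and bound the change in filter output by the merging times of the edited pairs. The average merging time of an edge is at most logarithmic, with no assumption of expansion or community structure. Second, we construct regular graphs on which the resulting bounds are attained, whichever edges are protected. As a by-product, we compute connectivity certificates of optimal size against bounded-degree edge faults in polynomial time.

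## II. Related work

### A. Stability of graph filters

Levie, Isufi and Kutyniok [4] bound the change in a filter linearly in the change of the shift operator. The papers [3], [5] express the latter through degrees and edit counts. In these results the constant grows with the slope of the filter.

Stronger conclusions are known under further assumptions. Gama, Bruna and Ribeiro [6] treat integral Lipschitz filters when the perturbation is small relative to the shift operator. Nguyen, He and Wai [7] allow many rewirings of a low-pass filter's graph when its community structure is preserved. We derive relative smallness from a per-node budget alone, for all but a few edges of an arbitrary graph.

### B. Adversarial attack and defence

Bojchevski and Günnemann [8] certify PageRank-based classifiers when some edges are fixed and the others are subject to local budgets. Tao et al. [9] propose choosing a small set of node pairs to immunise. Our defender follows this idea. Those works give algorithms for individual instances, whereas we determine the best guarantee over all graphs.

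The closest worst-case results concern connectivity. Bodwin, Haeupler and Parter [10] introduced sparse certificates against fault sets of bounded degree, and constructed them by expander decomposition. Parter and Tzalik [11] obtained the optimal size with an inefficient greedy algorithm. Both papers use hypercube-like graphs for lower bounds, and our examples develop that idea.

In our problem, protecting the edges between the parts of an expander decomposition [12] and applying Cheeger's inequality gives a low-pass constant of order $\varepsilon^{-2}\log^2 n$. The peak of (1) is at most of the order of its square root.

### C. Entropy of random walks

Our main tool is the entropy method for harmonic functions, in the quantitative form of Erschler and Karlsson [13] and Benjamini, Duminil-Copin, Kozma and Yadin [14]. The one-step entropy inequality behind Lemma 1 is a version of [14, Theorem 8]. The Cauchy–Schwarz step behind Lemma 2 is a version of [14, Eq. (5)]. We add a single score per edge and an average over time scales, which together control all admissible perturbations at once.

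## III. Preliminaries and problem formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph without isolated nodes. It has adjacency matrix $\mathbf A$, degrees $d_u$, degree matrix $\mathbf D$ and average degree $\bar d$. Its normalised Laplacian is $\mathbf L=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, with eigenvalues $0=\lambda_1\le\lambda_2\le\dots\le2$. Its random walk matrix is $\mathbf P=\mathbf D^{-1}\mathbf A$.

We write $\|\cdot\|$ for the Euclidean and operator norms. Logarithms are natural, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants only.

A perturbation is a set $\mathcal F$ of node pairs, each of which is deleted if it is an edge and added otherwise. The subscript $p$ refers to the perturbed graph. We call $\mathcal F$ *$\rho$-local* if each node $u$ lies in at most $\rho d_u$ of its pairs. As in [3], we study the filter distance $\|g(\mathbf L)-g(\mathbf L_p)\|$, which is the largest change in output over unit signals.

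We consider the filter families treated in [3]:

- the low-pass filters $g_\alpha(\lambda)=(1+\alpha\lambda)^{-1}$;
- the monomials $\mu_K(\lambda)=(1-\lambda)^K$;
- the class $\mathcal P_K$ of real polynomials of degree at most $K$, normalised so that $|g|\le1$ on $[0,2]$.

To see why some restriction on the edits is needed, join two equal cliques by $r$ disjoint perfect matchings so that the result is $d$-regular. Put $\rho=r/d$. The signal equal to $1$ on one clique and $-1$ on the other has eigenvalue $2\rho$. Once the matchings are deleted, it has eigenvalue $0$. The filter distance of $g_\alpha$ is therefore at least $2\alpha\rho/(1+2\alpha\rho)$, although only a fraction $\rho$ of the edges is involved.

**Definition 1.** Given integers $1\le r<d<n$ and $\varepsilon>0$, the *protected filter distance* of $g$ is

$$
W(g)=\max_{\mathcal G}\ \min_{\mathcal S}\ \max_{\mathcal F}\ \|g(\mathbf L)-g(\mathbf L_p)\|.
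$$

Here $\mathcal G$ has at most $n$ nodes and minimum degree at least $d$. The protected set $\mathcal S\subseteq\mathcal E$ satisfies $|\mathcal S|\le\varepsilon|\mathcal E|$. The deleted set $\mathcal F\subseteq\mathcal E\setminus\mathcal S$ has at most $r$ edges at each node.

Our goal is to determine $W$. Sections IV and V give the upper bounds, and Section VI gives the matching examples. All proofs are in the Appendix.

## IV. Merging times

An edit should matter little if diffusion quickly forgets at which of its endpoints it started. We measure this by the squared Hellinger distance

$$
h_k(u,v)=\sum_{w\in\mathcal V}\Big(\sqrt{(\mathbf P^{k+1})_{uw}}-\sqrt{(\mathbf P^{k})_{vw}}\Big)^2 .
$$

The walk from $u$ takes one extra step, so the comparison is also meaningful on bipartite graphs.

**Definition 2.** The *merging time* of a pair of nodes is

$$
\tau(u,v)=1+\min\Big\{\sum_{k\ge1}h_k(u,v),\ \sum_{k\ge1}h_k(v,u)\Big\}\in[1,\infty].
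$$

**Lemma 1.** *In every graph:*

*(a) $h_k(u,v)$ is non-increasing in $k$;*

*(b) $\displaystyle\frac1{|\mathcal E|}\sum_{uv\in\mathcal E}\tau(u,v)\le\log\frac{e|\mathcal V|}{\bar d}$.*

For a graph as in Definition 1, Markov's inequality now shows that

$$
\mathcal S_\varepsilon=\{uv\in\mathcal E:\ \tau(u,v)>\varepsilon^{-1}\log(en/d)\} \tag{2}
$$

has at most $\varepsilon|\mathcal E|$ edges. This is the set we protect. It depends on neither the filter nor the budget $r$.

## V. Bound on filter output change

The results of this section hold for arbitrary degree sequences and allow both deletions and additions.

### A. Bounding the variation across edited pairs

Polynomial filters can be steep at either end of the spectrum. To treat both ends together, for $\sigma=\pm1$ let

$$
\mathbf L^\sigma=\mathbf I-\sigma\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2},
$$

so that $\mathbf L^+=\mathbf L$ and $\mathbf L^-=2\mathbf I-\mathbf L$. Orient each pair of $\mathcal F$ so that it attains the minimum in Definition 2. Define $\mathbf B:\mathbb R^{\mathcal V}\to\mathbb R^{\mathcal F}$ by

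$$
(\mathbf B\mathbf x)_{uv}=\frac{x_u}{\sqrt{d_u}}-\sigma\frac{x_v}{\sqrt{d_v}} .
$$

**Lemma 2.** *If $\mathcal F$ is $\rho$-local, then $\|\mathbf B\|^2\le2\rho$. If also $\tau\le T$ on $\mathcal F$, where $T\ge1$, then for every signal $\mathbf x$ and every integer $J\ge1$,*

$$
\|\mathbf B\mathbf x\|^2\le405\,\rho T\;\mathbf x^\top\mathbf L^\sigma\mathbf x, \tag{3}
$$

$$
\|\mathbf B\mathbf x\|\le\sqrt\rho\,\Big(9\sqrt{\tfrac TJ\,\mathbf x^\top\mathbf L^\sigma\mathbf x}+30\,\tfrac{2^JT}{J}\,\|\mathbf L^\sigma\mathbf x\|\Big). \tag{4}
$$

By (3), the variation of any signal across the edited pairs is at most $O(\rho T)$ times its variation over the whole graph. Inequality (4) gains a further factor $J$ when the signal is nearly harmonic, as the output of a sharp low-pass filter is.

### B. Bounding the filter distance

**Theorem 1.** *Let $T\ge1$ and $\rho T\le1/810$. Let $\mathcal F$ be $\rho$-local, with $\tau\le T$ on $\mathcal F$. Then for all $\alpha>0$, $K\ge1$ and $g\in\mathcal P_K$,*

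$$
\begin{aligned}
\|g_\alpha(\mathbf L)-g_\alpha(\mathbf L_p)\|&\lesssim\rho\,(1+\Psi_T(\alpha)),\\
\|\mu_K(\mathbf L)-\mu_K(\mathbf L_p)\|&\lesssim\rho\,(1+\Psi_T(K)),\\
\|g(\mathbf L)-g(\mathbf L_p)\|&\lesssim\rho K\min\{K,\sqrt T\}.
\end{aligned}
$$

### C. Interpretation of the bound

The two conditions identified in [3], high endpoint degrees and dispersed edits, make $\rho$ small. Theorem 1 adds a third condition, that walks from the two ends of each edit merge quickly.

The filter $g_\alpha$ averages over walks of about $\alpha$ steps. For $\alpha\le T$, the effect of the edits can accumulate over all those steps. Over longer times the walks have merged and the accumulation stops. Moreover, the distances $h_k$ have total at most $T$, so $kh_k$ cannot be of order $T$ at every scale between $T$ and $\sqrt{\alpha T}$. This produces the logarithm in the denominator of (1).

For a given $\alpha$, the proof uses $h_k$ only for $k\le5\max\{T,\sqrt{\alpha T}\}$. The series in Definition 2 may be truncated there, so a suitable protected set can be read off from finitely many powers of $\mathbf P$.

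## VI. Tightness of the bound

Throughout Sections VI-A to VI-C we take

$$
n\ge4d,\qquad 0<\varepsilon\le\tfrac1{20},\qquad \rho=\frac rd,\qquad T=\frac{\log(en/d)}{\varepsilon}.
$$

### A. Graph model

Assume $\rho T\le1$. For an even integer $s$ with $4\le s\le n/d$, set

$$
\kappa=\Big\lfloor\frac{\log(n/d)}{\log s}\Big\rfloor,\qquad b=\Big\lceil\frac{\varepsilon d}{\kappa}\Big\rceil,\qquad m=d+1-2\kappa b .
$$

The graph $\mathcal G_s$ is a torus of cliques. Its node set is $\mathbb Z_s^\kappa\times\mathbb Z_m$, and each set $\{z\}\times\mathbb Z_m$ is a clique. For each $i=1,\dots,\kappa$, it also has the *edges of direction $i$*,

$$
(z,a)\sim(z+e_i,\,a+j),\qquad j=0,\dots,b-1 .
$$

Each direction is a bottleneck, and together they contain at least twice as many edges as can be protected.

**Lemma 3.** *The graph $\mathcal G_s$ is simple, connected and $d$-regular, with at most $n$ nodes. It has the following properties.*

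*(a) We have $\lambda_2\le\min\{1/5,\ 320\log s/(Ts^2)\}$, and every nonzero eigenvalue satisfies $|1-\lambda|\le1-\lambda_2$.*

*(b) For every protected set $\mathcal S$ there is a deleted set $\mathcal F$, both as in Definition 1, with $\lambda_2(\mathbf L_p)\le\lambda_2-2\rho/s^2$.*

*(c) If $s=4$, then $\lambda_2\ge2/T$. Moreover, for the set $\mathcal F$ in (b), some complex unit vector with $\mathbf L\mathbf x=\lambda_2\mathbf x$ satisfies $\mathbf x^*(\mathbf L-\mathbf L_p)\mathbf x\ge2\rho/5$.*

### B. How tight is the bound?

A longer side $s$ lowers the frequency of the bottlenecks, but leaves room for fewer directions. Matching $s$ to the filter gives our main result.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $\rho T\le c_0$. For $1\le\alpha,K\le(n/d)^2/\varepsilon$,*

$$
W(g_\alpha)\asymp\rho\,\Psi_T(\alpha),\qquad W(\mu_K)\asymp\rho\,\Psi_T(K).
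$$

*For every $K\ge1$,*

$$
\sup_{g\in\mathcal P_K}W(g)\asymp\min\{1,\ \rho K^2,\ \rho K\sqrt T\}.
$$

*The set $\mathcal S_\varepsilon$ achieves all the upper bounds simultaneously. The lower bounds hold on connected $d$-regular graphs.*

**Table I.** The factor multiplying $\rho$, in the range of Theorem 2.

| Filter | Constant in [3] | Optimal order with protection |
|---|---|---|
| Low-pass | $\alpha$ | $\min\{\alpha,\ T/\log(2+\alpha/T)\}$ |
| Monomial | $K$ | $\min\{K,\ T/\log(2+K/T)\}$ |
| Polynomial $\sum_k\theta_k(1-\lambda)^k$ | $\sum_k k\lvert\theta_k\rvert$ | $\min\{1/\rho,\ K^2,\ K\sqrt T\}$, worst case over $\mathcal P_K$ |

At $\alpha=(n/d)^2/\varepsilon$ the low-pass constant has fallen to order $1/\varepsilon$. This is smaller than the constant of [3] by a factor of order $(n/d)^2$.

### C. When are all low-pass filters robust?

Taking the worst value of $\alpha$ removes the restriction on $\rho T$.

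**Corollary 1.** *If $d$ exceeds an absolute constant, then for all $1\le r<d$,*

$$
\sup_{\alpha>0}W(g_\alpha)\asymp\min\Big\{1,\ \frac{r\log(en/d)}{\varepsilon d}\Big\}.
$$

This quantifies what a high degree must mean. For fixed $\varepsilon$ and $r$, protection makes the filter distance vanish uniformly in $\alpha$ if and only if $d/\log n\to\infty$.

### D. What follows for connectivity?

As $\alpha\to\infty$, the low-pass filter tends to the projection onto the kernel of $\mathbf L$, which records the connected components. Lemma 1 is also useful for this limiting problem.

**Proposition 1.** *Given a simple graph $\mathcal G$ on $n$ nodes and an integer $1\le f\le n$, one can compute in deterministic polynomial time a spanning subgraph $\mathcal H$ with $O(fn\log(en/f))$ edges and the following property. For every edge set $\mathcal F$ of maximum degree at most $f$, the graphs $\mathcal G-\mathcal F$ and $\mathcal H-\mathcal F$ have the same components.*

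Parter and Tzalik [11] proved that this size is achievable and optimal, and raised the question of efficiency. Proposition 1 attains their size for edge faults by a different algorithm. It does not cover the vertex faults that they also allow.

## VII. Discussion

The constants of [3] for low-pass and monomial filters remain optimal under protection up to the scale $\varepsilon^{-1}\log(en/d)$. Past that scale, their growth is due entirely to an $\varepsilon$ fraction of the edges, which merging times identify.

The absolute constants have not been optimised, so the results describe orders of growth and are not numerical certificates for small graphs. Theorem 2 concerns deletions. Theorem 1 also covers additions, but Lemma 1 does not control the merging times of non-edges. We have not determined $W(g_\alpha)$ for an individual $\alpha$ when $\rho T>c_0$ or $\alpha>(n/d)^2/\varepsilon$. It would also be useful to know whether a similar saturation occurs with depth in nonlinear graph networks.

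## Appendix: Proofs

### Proof of Lemma 1

For probability vectors $p,q$, write

$$
h(p,q)=\sum_w(\sqrt{p_w}-\sqrt{q_w})^2=2-2\sum_w\sqrt{p_wq_w}.
$$

Cauchy–Schwarz gives $\sqrt{(p\mathbf P)_z(q\mathbf P)_z}\ge\sum_w\sqrt{p_wq_w}\,\mathbf P_{wz}$. Summing over $z$ yields $h(p\mathbf P,q\mathbf P)\le h(p,q)$, which proves (a).

Since $-\log t\ge1-t$, the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(q\,\|\,p)=-2\sum_wq_w\log\sqrt{p_w/q_w}\ \ge\ h(p,q).
$$

Let $H$ denote entropy, let $\mathbf P^k_u$ be row $u$ of $\mathbf P^k$, and put $\pi_u=d_u/(2|\mathcal E|)$ and $H_k=\sum_u\pi_uH(\mathbf P^k_u)$. Using $\mathbf P^{k+1}_u=\sum_v\mathbf P_{uv}\mathbf P^k_v$ and $\pi\mathbf P=\pi$, we get

$$
\sum_{u,v}\pi_u\mathbf P_{uv}\,h_k(u,v)\le\sum_{u,v}\pi_u\mathbf P_{uv}\,\mathrm{KL}(\mathbf P_v^k\,\|\,\mathbf P_u^{k+1})=H_{k+1}-H_k .
$$

Now $H_k\le\log|\mathcal V|$, while $H_1=\log(2|\mathcal E|)-H(\pi)\ge\log\bar d$. The sum over $k\ge1$ is therefore at most $\log(|\mathcal V|/\bar d)$. The weights $\pi_u\mathbf P_{uv}$ are uniform on oriented edges, and the minimum over two orientations is at most their mean. This proves (b). ∎

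### Proof of Lemma 2

Put $\mathbf y=\mathbf D^{-1/2}\mathbf x$ and $\gamma_{uv}=|y_u-\sigma y_v|$, so that $\|\gamma\|=\|\mathbf B\mathbf x\|$. Locality gives

$$
\|\gamma\|^2\le2\sum_{uv\in\mathcal F}(y_u^2+y_v^2)\le2\rho\|\mathbf x\|^2,
$$

which is the first claim.

Write $Q=\mathbf x^\top\mathbf L^\sigma\mathbf x$ and define

$$
a_k(u)=\Big(\sum_w(\mathbf P^k)_{uw}(y_u-\sigma^ky_w)^2\Big)^{1/2},\qquad b_k(u)=|y_u-\sigma^k(\mathbf P^k\mathbf y)_u|\le a_k(u).
$$

Since $0\le1-(1-\lambda)^k\le k\lambda$ on $[0,2]$, we have

$$
\begin{aligned}
\sum_ud_ua_k(u)^2&=2\,\mathbf x^\top\big(\mathbf I-(\mathbf I-\mathbf L^\sigma)^k\big)\mathbf x\le2kQ,\\
\sum_ud_ub_k(u)^2&=\big\|\big(\mathbf I-(\mathbf I-\mathbf L^\sigma)^k\big)\mathbf x\big\|^2\le k^2\|\mathbf L^\sigma\mathbf x\|^2 .
\end{aligned}
$$

Define vectors indexed by $\mathcal F$ through $X_k(uv)=a_{k+1}(u)+a_k(v)$ and $Y_k(uv)=b_{k+1}(u)+b_k(v)$. For $k\ge4$, locality and $\sqrt{5/2}+\sqrt2<3$ give

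$$
\|X_k\|\le3\sqrt{\rho kQ},\qquad\|Y_k\|\le3k\sqrt\rho\,\|\mathbf L^\sigma\mathbf x\|. \tag{5}
$$

*One scale.* Fix an oriented pair $uv\in\mathcal F$. Write $h_k=h_k(u,v)$, $p=\mathbf P_u^{k+1}$, $q=\mathbf P_v^k$ and $z_w=\sigma^{k+1}y_w$. Then

$$
\gamma_{uv}\le Y_k(uv)+\Big|\sum_w(p_w-q_w)(z_w-y_u)\Big|.
$$

Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and apply Cauchy–Schwarz. The last term is at most

$$
\sqrt{h_k}\Big[\Big(\sum_wp_w(z_w-y_u)^2\Big)^{1/2}+\Big(\sum_wq_w(z_w-y_u)^2\Big)^{1/2}\Big]\le\sqrt{h_k}\,\big(X_k(uv)+\gamma_{uv}\big).
$$

Let $k_0=\lceil4T\rceil$, so that $4\le k_0\le5T$. Lemma 1(a) gives $kh_k\le T$, and hence $h_k\le1/4$ for $k\ge k_0$. Absorbing the last $\gamma_{uv}$ into the left side gives

$$
\gamma_{uv}\le2\sqrt{h_k}\,X_k(uv)+2Y_k(uv)\qquad(k\ge k_0). \tag{6}
$$

In particular $\gamma\le3X_{k_0}$ entrywise. By (5), $\|\gamma\|^2\le81\rho k_0Q$, which proves (3).

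*Many scales.* Let $k_j=2^jk_0$ for $0\le j<J$. Monotonicity gives $\sum_jk_jh_{k_j}\le2\sum_kh_k\le2T$. Sum (6) over these scales and apply Cauchy–Schwarz:

$$
J\gamma_{uv}\le2\sqrt{2T}\Big(\sum_j\frac{X_{k_j}(uv)^2}{k_j}\Big)^{1/2}+2\sum_jY_{k_j}(uv).
$$

Taking Euclidean norms over $\mathcal F$ and using (5), we obtain

$$
J\|\gamma\|\le6\sqrt{2\rho TJQ}+6\cdot2^Jk_0\sqrt\rho\,\|\mathbf L^\sigma\mathbf x\|.
$$

This implies (4). ∎

### Proof of Theorem 1

*Step 1: the change of degrees.* This step uses only that $\mathcal F$ is $\rho$-local with $\rho\le1/5$.

Let $\mathbf R=(\mathbf D_p\mathbf D^{-1})^{1/2}$, so that $\|\mathbf R^2-\mathbf I\|\le\rho$ and $\|\mathbf R-\mathbf I\|\le\rho$. Let $\boldsymbol\Sigma$ be diagonal, with entry $1$ for each added pair and $-1$ for each deleted pair. Then

$$
\mathbf L':=\mathbf R\mathbf L_p^\sigma\mathbf R=\mathbf L^\sigma+\mathbf B^\top\boldsymbol\Sigma\mathbf B
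$$

is positive semidefinite. Comparing both Laplacians with $\mathbf L'$ gives

$$
\|\mathbf L-\mathbf L_p\|\le2\rho+2\rho(2+\rho)\le7\rho. \tag{7}
$$

Put $\mathbf N=(\mathbf R^2+\alpha\mathbf L')^{-1}$. We have $g_\alpha(\mathbf L_p^\sigma)=\mathbf R\mathbf N\mathbf R$ and $\|\mathbf N\|\le1/(1-\rho)$. The resolvent identity gives $\|\mathbf N-g_\alpha(\mathbf L')\|\le\rho/(1-\rho)$. Therefore

$$
\|g_\alpha(\mathbf L_p^\sigma)-g_\alpha(\mathbf L')\|\le\frac{\rho(2+\rho)+\rho}{1-\rho}\le4\rho. \tag{8}
$$

*Step 2: low-pass filters.* Let $\mathbf M=\mathbf I+\alpha\mathbf L^\sigma$ and $\mathbf Z=\sqrt\alpha\,\mathbf B\mathbf M^{-1/2}$. By (3), $\|\mathbf Z\|^2\le405\rho T\le1/2$. The Woodbury identity reads

$$
g_\alpha(\mathbf L^\sigma)-g_\alpha(\mathbf L')=\mathbf M^{-1/2}\mathbf Z^\top\boldsymbol\Sigma\,(\mathbf I+\mathbf Z\mathbf Z^\top\boldsymbol\Sigma)^{-1}\,\mathbf Z\mathbf M^{-1/2}.
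$$

The norm of this matrix is at most $2\alpha\|\mathbf B\mathbf M^{-1}\|^2$.

If $\alpha<4T$, this is at most $4\alpha\rho\lesssim\rho\Psi_T(\alpha)$.

If $\alpha\ge4T$, take $J=\lfloor\frac12\log_2(\alpha/T)\rfloor\ge1$. Then $2^J\le\sqrt{\alpha/T}$ and $J\gtrsim\log(2+\alpha/T)$. If $\mathbf x$ is the image of a unit vector under $\mathbf M^{-1}$, then both $\mathbf x^\top\mathbf L^\sigma\mathbf x$ and $\|\mathbf L^\sigma\mathbf x\|$ are at most $1/\alpha$. So (4) gives $\sqrt\alpha\,\|\mathbf B\mathbf M^{-1}\|\le39\sqrt{\rho T/J}$.

In either case, adding (8) proves, for both signs $\sigma$, that

$$
\|g_\alpha(\mathbf L^\sigma)-g_\alpha(\mathbf L_p^\sigma)\|\lesssim\rho\,(1+\Psi_T(\alpha)). \tag{9}
$$

*Step 3: monomials.* For $K\le2$, use (7). For $K\ge3$, put $f(\lambda)=(1-\lambda)_+^K$, so that

$$
\mu_K(\mathbf L)=f(\mathbf L^+)+(-1)^Kf(\mathbf L^-).
$$

We have $f=\varphi\circ g_K$, where $\varphi(x)=(1-t/K)_+^K$ with $t=1/x-1$, and $\varphi(0)=0$.

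For $t\ge0$, the function $(1-t/K)_+^K$ and its first two derivatives are bounded in absolute value by $e^{-t/3}$. Hence $|\varphi|$, $|\varphi'|$ and $|\varphi''|$ are at most $3(1+t)^4e^{-t/3}\lesssim1$. Extend $\varphi$ from $[0,1]$ to a function supported in $[-1,2]$ with $C^2$ norm $\lesssim1$. Cauchy–Schwarz and Plancherel then give $\int|\xi\hat\varphi(\xi)|\,d\xi\lesssim1$.

Symmetric matrices satisfy $\|e^{\mathrm i\xi\mathbf X}-e^{\mathrm i\xi\mathbf Y}\|\le|\xi|\,\|\mathbf X-\mathbf Y\|$. Fourier inversion therefore gives $\|\varphi(\mathbf X)-\varphi(\mathbf Y)\|\lesssim\|\mathbf X-\mathbf Y\|$. Take $\mathbf X=g_K(\mathbf L^\sigma)$ and $\mathbf Y=g_K(\mathbf L_p^\sigma)$, and apply (9).

*Step 4: polynomials.* We use the operator Bernstein inequality [15, §1.4]: if $\phi$ is a trigonometric polynomial of degree at most $N$ and $\mathbf U,\mathbf V$ are unitary, then

$$
\|\phi(\mathbf U)-\phi(\mathbf V)\|\lesssim N\max_{|z|=1}|\phi(z)|\;\|\mathbf U-\mathbf V\|.
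$$

By (7) and the resolvent identity, the left side of (9) is also at most $7\alpha\rho$. It is thus $\lesssim\rho\min\{\alpha,T\}$ for every $\alpha>0$.

Let $\eta=K^{-2}$. We have $g_\alpha(\lambda+\eta)=g_\beta(\lambda)/(1+\alpha\eta)$, where $\beta=\alpha/(1+\alpha\eta)\le\min\{\alpha,K^2\}$. The formula $\sqrt\lambda=\frac1\pi\int_0^\infty(1-g_\alpha(\lambda))\alpha^{-3/2}\,d\alpha$ now yields

$$
\Big\|\sqrt{\mathbf L^\sigma+\eta\mathbf I}-\sqrt{\mathbf L_p^\sigma+\eta\mathbf I}\Big\|\lesssim\rho\int_0^\infty\frac{\min\{\alpha,K^2,T\}}{\alpha^{3/2}}\,d\alpha=4\rho\min\{K,\sqrt T\}. \tag{10}
$$

The matrix

$$
\mathbf U=\frac{\sqrt{\mathbf L^-+\eta\mathbf I}+\mathrm i\sqrt{\mathbf L^++\eta\mathbf I}}{\sqrt{2+2\eta}}
$$

is unitary, and $g(\mathbf L)=\phi(\mathbf U)$ for

$$
\phi(z)=g\Big(1-(1+\eta)\frac{z^2+z^{-2}}2\Big).
$$

The same holds for the perturbed graph. The degree of $\phi$ is at most $2K$. By Chebyshev's bound on the growth of a polynomial outside an interval, $|\phi|\le\cosh(K\operatorname{arcosh}(1+\eta))\le\cosh\sqrt2$ on the unit circle. The Bernstein inequality and (10) complete the proof. ∎

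### Proof of Lemma 3

Put $\ell=\log(en/d)$. Since $4\le s\le n/d$, we have $\ell/(4\log s)\le\kappa\le\ell$. Hence $\varepsilon d/\kappa\ge d/T\ge r\ge1$, which gives

$$
r\le b,\qquad\varepsilon d\le\kappa b\le2\varepsilon d\le d/10 .
$$

In particular $b\le m\le d$. So the graph is simple, connected and $d$-regular, with $N=s^\kappa m\le n$ nodes.

*(a)* On signals that are constant on each clique, the eigenvalues of $\mathbf L$ are

$$
\frac{2b}d\sum_{i=1}^\kappa\Big(1-\cos\frac{2\pi t_i}s\Big)\in[0,2/5],\qquad t\in\mathbb Z_s^\kappa .
$$

On the orthogonal complement, the clique edges act as $-\mathbf I$, and the other edges have adjacency norm at most $2\kappa b$. There we have $|1-\lambda|\le(1+2\kappa b)/d\le3/10$. It follows that

$$
\lambda_2=\frac{b\omega}d,\qquad\omega=4\sin^2\frac\pi s,\qquad\frac{16}{s^2}\le\omega\le\min\Big\{2,\frac{40}{s^2}\Big\}.
$$

The bounds on $b$ and $\kappa$ now give (a).

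*(b)* There are $N\kappa b\ge\varepsilon Nd$ edges between cliques, whereas $|\mathcal S|\le\varepsilon Nd/2$. In some direction $i$, at least half of the edges are therefore unprotected.

The edges of this direction split into $2b$ perfect matchings, according to the shift $j$ and the parity of $z_i$. Choose the $r$ matchings with the most unprotected edges, and let $\mathcal F$ consist of those unprotected edges. Each node loses at most $r$ edges, and $|\mathcal F|\ge rN/4$.

Take $y_{(z,a)}=\exp(2\pi\mathrm i z_i/s)$, which has mean zero. The value of $|y_u-y_v|^2$ is $\omega$ on edges of direction $i$ and zero on all others. The perturbed degrees satisfy $d_u'\ge(1-\rho)d$, so the variational principle gives

$$
\lambda_2(\mathbf L_p)\le\frac{\omega(Nb-|\mathcal F|)}{\min_{c\in\mathbb C}\sum_ud_u'|y_u-c|^2}\le\lambda_2\,\frac{1-r/(4b)}{1-\rho}\le\lambda_2\Big(1-\frac r{8b}\Big).
$$

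The last step uses $\rho\le r/(8b)$. The decrease is at least $\rho\omega/8\ge2\rho/s^2$.

*(c)* For $s=4$ we have $\lambda_2=2b/d\ge2/T$, with unit eigenvector $\mathbf x=\mathbf y/\sqrt N$. Let $\mathcal E_0$ be the set of edges not of direction $i$. It is $(d-2b)$-regular and disjoint from $\mathcal F$. The real part of $\bar y_uy_v$ is $1$ on $\mathcal E_0$ and $0$ on the remaining edges. Writing $\Delta_u=d-d_u'$, we get

$$
\begin{aligned}
\mathbf x^*(\mathbf L-\mathbf L_p)\mathbf x&=\frac2N\sum_{uv\in\mathcal E_0}\Big(\frac1{\sqrt{d_u'd_v'}}-\frac1d\Big)\\
&\ge\frac2N\sum_{uv\in\mathcal E_0}\frac{\Delta_u+\Delta_v}{2d^2}=\frac{2(d-2b)|\mathcal F|}{Nd^2}\ge\frac{2\rho}5 .
\end{aligned}
$$

This proves (c). ∎

### Proof of Theorem 2

We take $c_0\le1/810$, and impose one more condition on it below. Put $\nu=n/d$ and $\ell=\log(e\nu)$.

*Upper bounds.* Protect the set (2) and apply Theorem 1. For $1\le\alpha\le\nu^2/\varepsilon$, the ratio $t=\alpha/T$ satisfies

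$$
t\le\nu^2/\ell,\qquad\log(2+t)\le2\ell. \tag{11}
$$

Thus $\Psi_T(\alpha)\ge1$, and the additive $1$ in Theorem 1 is absorbed. The same applies to $K$. For $g\in\mathcal P_K$, the filter distance is also at most $2$.

*Lower bounds for low-pass filters and monomials.* Let $g=g_\alpha$, or let $g=\mu_K$ and put $\alpha=K$. Set $s_*=\sqrt{t\log(2+t)}$, and let $s$ be the largest even integer not exceeding $\max\{4,s_*/2\}$.

By (11), $s_*\le\sqrt2\,\nu$, so $4\le s\le\nu$. Also $s\asymp\max\{1,s_*\}$ and $\log s\lesssim\log(2+t)$. On $\mathcal G_s$, Lemma 3(a) and the definition of $s$ give

$$
\alpha\lambda_2\lesssim\frac{t\log s}{s^2}\lesssim1,\qquad\frac\alpha{s^2}\asymp\Psi_T(\alpha).
$$

Since also $\lambda_2\le1/5$, both filters satisfy $-g'\gtrsim\alpha$ on $[0,\lambda_2]$.

Given any $\mathcal S$, choose $\mathcal F$ by Lemma 3(b). By Lemma 3(a), the second largest eigenvalue of $g(\mathbf L)$ is $g(\lambda_2)$. That of $g(\mathbf L_p)$ is at least $g(\lambda_2(\mathbf L_p))$. Weyl's inequality gives

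$$
\|g(\mathbf L)-g(\mathbf L_p)\|\ge g(\lambda_2(\mathbf L_p))-g(\lambda_2)\gtrsim\frac{\alpha\rho}{s^2}\asymp\rho\,\Psi_T(\alpha).
$$

*Lower bound for polynomials.* Use $\mathcal G_4$ and a Chebyshev filter $g(\lambda)=\cos(j\arccos(1-\lambda))$, whose order $j$ is chosen below. On $[0,2]$ it satisfies

$$
|g|\le1,\qquad|g'|\le j^2,\qquad\lambda(2-\lambda)g''=-(1-\lambda)g'-j^2g .
$$

We claim that, for all $\lambda\in[0,2]$,

$$
|g(\lambda)-g(\lambda_2)-g'(\lambda_2)(\lambda-\lambda_2)|\le2j^2T(\lambda-\lambda_2)^2. \tag{12}
$$

Points within $1/T$ of $\lambda_2$ lie in $[1/T,1]$, where $|g''|\le2j^2T$, so Taylor's theorem applies to them. At all other points, the left side is at most $2j^2|\lambda-\lambda_2|$, which again gives (12).

Given $\mathcal S$, take $\mathcal F$ and $\mathbf x$ from Lemma 3(c). By (7), $\|(\mathbf L_p-\lambda_2\mathbf I)\mathbf x\|\le7\rho$. Expanding $\mathbf x$ in an eigenbasis of $\mathbf L_p$ and applying (12) gives

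$$
\|g(\mathbf L)-g(\mathbf L_p)\|\ge|\mathbf x^*g(\mathbf L_p)\mathbf x-g(\lambda_2)|\ge\tfrac25\rho\,|g'(\lambda_2)|-98j^2T\rho^2. \tag{13}
$$

Write $1-\lambda_2=\cos\theta$. Then $\theta\le\pi/4$, $\theta\lesssim T^{-1/2}$ and $|g'(\lambda_2)|=j|\sin j\theta|/\sin\theta$. For any integer $K'\ge1$, choose $j\le K'$ as follows.

- If $K'\theta\le\pi/2$, take $j=K'$. Then $|g'(\lambda_2)|\ge2K'^2/\pi$.
- Otherwise, take the largest $j\le K'$ with $|\sin j\theta|\ge1/2$. The integer $\lfloor\pi/(2\theta)\rfloor$ qualifies, so $j\theta\ge\pi/4$. The points $(j+1)\theta,\dots,K'\theta$ lie in a single interval of length $\pi/3$, so $(K'-j)\theta\le7\pi/12$. Hence $j\ge K'/4$ and $|g'(\lambda_2)|\ge K'/(8\theta)$.

In both cases $j$ does not depend on $\mathcal S$, and $|g'(\lambda_2)|\gtrsim K'\min\{K',\sqrt T\}$. So there is an absolute $c_1>0$ such that, whenever $\rho\max\{T,K'\sqrt T\}\le c_1$, the right side of (13) is $\gtrsim\rho K'\min\{K',\sqrt T\}$.

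Require $c_0\le c_1$ and take

$$
K'=\min\big\{K,\ \lfloor c_1/(\rho\sqrt T)\rfloor\big\}.
$$

The floor is at least $\lfloor\sqrt T\rfloor\ge1$. If $K'=K$, the bound obtained is $\gtrsim\rho K\min\{K,\sqrt T\}$. If $K'<K$, it is $\gtrsim1$. ∎

### Proof of Corollary 1

Suppose first that $\rho T\le c_0$. Theorem 1 gives $W(g_\alpha)\lesssim\rho T$ for every $\alpha$, and Theorem 2 gives the reverse inequality at $\alpha=T$.

Now suppose that $\rho T>c_0$. The filter distance is at most $1$, since both filtered matrices lie between $\mathbf 0$ and $\mathbf I$.

For the lower bound, decrease $r$ to $1$, decrease $n$ to $4d$, and increase $\varepsilon$ to $1/20$. Do this in steps that each reduce $\rho T$ by a factor of at most two. None of these steps increases $W$. The final value of $\rho T$ is $20\log(4e)/d$, which is at most $c_0$ for large $d$. Some intermediate choice therefore has $\rho T\in[c_0/2,c_0]$. For that choice, the first case gives $\sup_\alpha W(g_\alpha)\gtrsim1$. ∎

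### Proof of Proposition 1

Let $k=\lceil4\log(en/f)\rceil$ and $\delta=3(f+1)(2k+1)$. Start with $\mathcal H=\mathcal G$, and repeat the following step while $\mathcal H$ has more than $\delta n$ edges.

By repeatedly discarding nodes of degree below $\delta$, find a nonempty subgraph $\mathcal H'$ of minimum degree at least $\delta$. Let $\mathbf P$ be its random walk matrix. By Lemma 1, some oriented edge of $\mathcal H'$ has $h_k\le1/4$. Total variation distance is at most $\sqrt{h_k}$. So we can find, in exact rational arithmetic, an oriented edge $uv$ for which $\mathbf P_u^{k+1}$ and $\mathbf P_v^k$ are within total variation distance $1/2$. Delete this edge from $\mathcal H$.

To justify the step, suppose that $\mathcal F$ has maximum degree at most $f$ and that $\mathcal F\cup\{uv\}$ separates $u$ from $v$ in $\mathcal H'$. Each step of a walk uses an edge of this set with probability at most $(f+1)/\delta$. The probabilities that the two walks end in the component of $u$ then differ by at least

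$$
1-(2k+1)(f+1)/\delta=2/3,
$$

which is a contradiction. Deleting $uv$ therefore preserves the components of $\mathcal H-\mathcal F$ for every such $\mathcal F$.

There are at most $n^2$ steps, each taking polynomial time. At most $\delta n=O(fn\log(en/f))$ edges remain. ∎
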